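\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\pf}[1]{\bigskip\noindent\textsc{Proof of #1}:}
\newcommand{\QED}{\hfill$\Box$}

\title{On the Entropy Index of Max-Stable Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $h_X(u)$ be the entropy rate of the set of sites at which a stationary max-stable random field $X(t)$, $t\in\Z^d$, with unit Fr\'echet marginals exceeds the level $u$. Without mixing or ergodicity assumptions, we show that the extremal index $\theta_X$ is both the infimum over $u$ and the limit as $u\to\infty$ of the ratio of $h_X(u)$ to the entropy at a single site. Moreover, $uh_X(u)-\theta_X\ln u$ converges in $[0,\infty]$. Its limit is the sum of an entropy of the finite clusters of the tail field and the Poisson entropy of the infinite ones. We give an explicit formula for the latter under a logarithmic moment condition, which cannot be omitted. The ratio also tends to the extremal index for the modulus of a stationary symmetric $\alpha$-stable field with $\alpha<2$. For a stationary standard Gaussian field it tends instead to the mass of the absolutely continuous part of the spectral measure.
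\end{abstract}

\noindent\textbf{MSC:} Primary 60G70; secondary 60G60, 37A35, 94A17.\\
\textbf{Keywords:} Max-stable random fields, extremal index, tail field, entropy rate, Poisson entropy.

\section{Introduction}
The extremal index was introduced in \cite{Lead} to describe the effect of clustering on the maximum of a stationary sequence. For random fields (rf's) it has several competing definitions, which need not give the same number, see \cite{WS,BP}. Hashorva \cite{H} proved that for stationary max-stable rf's the classical index, the block index and a large family of functional indices agree. We add to this list an index whose definition involves neither maxima nor clusters.

Let $X(t)$, $t\in\Z^d$, be a stationary max-stable rf with unit Fr\'echet marginals. By \cite{dH} we may write
\[
X(t)=\max_{i\ge1}\Gamma_i^{-1}Z_i(t),
\]
where the $\Gamma_i$ are the points of a unit rate Poisson process on $(0,\infty)$ and, independently of them, the $Z_i$ are independent copies of a non-negative rf $Z$ with $\EE Z(t)=1$. The spectral tail rf $\Theta$ has law $\EE\{Z(0)\II(Z/Z(0)\in\cdot)\}$. The tail rf is $Y=R\Theta$, with $R$ an independent unit Pareto random variable (rv). It is the limit in law of $X/u$ given $X(0)>u$. Write $\prec$ for the lexicographic order and put
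\[
A_n=\{1,\dots,n\}^d,\qquad \Pa=\{t:t\prec0\},\qquad K=\{t:Y(t)>1\}.
\]
The extremal index $\theta_X$ is defined by $\PP\{\max_{A_n}X\le n^dx\}\to e^{-\theta_X/x}$. It satisfies (see \cite[Sections 3 and 4]{H} and Lemma \ref{L1} below)
\begin{equation}\label{three}
\theta_X=\lim_{n\to\infty}n^{-d}\,\EE\max_{t\in A_n}Z(t)=\PP\{K\cap\Pa=\emptyset\}=\EE\{1/|K|\}.
\end{equation}

The three expressions in \eqref{three} resemble three classical formulas for the entropy rate of a stationary rf. That rate is a limit over blocks, a conditional entropy given the lexicographic past \cite{Conze}, and a conditional entropy given the past in a uniformly random order \cite{Kieffer}. Note that $1/|K|$ is the chance that $0$ comes first in $K$ for such an order. This suggests the following definition. For any stationary rf $X$ with $p_u=\PP\{X(0)>u\}>0$ for all $u$, let
\[
\xi_u(t)=\II(X(t)>u),\qquad h_X(u)=\lim_{n\to\infty}n^{-d}H(\xi_u(t),\,t\in A_n),
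\]
where $H$ is Shannon entropy. With $\eta(p)=-p\ln p-(1-p)\ln(1-p)$, the \emph{entropy index} of $X$ is
\[
\widehat\theta_X=\lim_{u\to\infty}\frac{h_X(u)}{\eta(p_u)},
\]
if the limit exists. It is the factor by which dependence shortens an optimal lossless description of the high exceedances. To our knowledge the following questions have not been raised.

\medskip\noindent
{\bf Question 1:} Does $\widehat\theta_X$ exist for every stationary max-stable rf, and is it equal to $\theta_X$?

\medskip\noindent
{\bf Question 2:} Which features of $Y$ determine $h_X(u)$ beyond the leading order, in particular when $\theta_X=0$?

\medskip
We answer Question 1 in the affirmative and find the best lower bound for $h_X(u)$ in terms of $\theta_X$ at each fixed level. For Question 2 we prove that $uh_X(u)-\theta_X\ln u$ has a limit in $[0,\infty]$ for every stationary max-stable rf with unit Fr\'echet marginals, and we identify this limit. The equality $\widehat\theta_X=\theta_X$ is not a general property of stationary rf's: among Gaussian sequences with $\theta_X=1$ the entropy index takes every value in $[0,1]$.

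Two lines of earlier work are close to ours. First, $\xi_u$ is the indicator of the union of a Poisson process of sets. Such rf's are studied in \cite{FGS}. Theorem 2.4 there, combined with \cite[Theorems 1.2 and 4.1]{LS}, shows that the conditional probability of an exceedance given the past exceedances is at least $1-e^{-\theta_X/u}$. The same mechanism drives our lower bound. Second, the entropy of Poisson suspensions is studied for $d=1$ in \cite{JMRR}. It is proved there that this entropy dominates Parry's entropy \cite{Parry}, with equality for quasi-finite conservative systems, and its scaling with the intensity is determined. Those results concern the Poisson process itself, whereas $h_X(u)$ sees only the union of its members. We use their ideas for the infinite clusters. The observation that rare hidden events can be located at a small entropy cost also appears, for hidden Markov chains, in \cite{PQ}.

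The paper is arranged as follows. Section 2 describes the Poisson process behind $\xi_u$. Section 3 states the results for max-stable rf's, and Section 4 those for other regularly varying rf's and for Gaussian rf's. Examples are given in Section 5 and proofs in Section 6. The Appendix collects the facts on entropy that we use.

\section{Preliminaries}
Except in Section 4 and its proofs, $X$ is a stationary max-stable rf with unit Fr\'echet marginals, and $\lambda=1/u$. We write $\|\cdot\|$ for the supremum norm, $\Lambda_r=\{t\in\Z^d:\|t\|\le r\}$, and $0\ln0=0$. The restriction of a rf $\zeta$ to $A$ is $\zeta_A$, and $h(\zeta)=\lim n^{-d}H(\zeta_{A_n})$ is its entropy rate.

\subsection{Exceedance sets}
On the space of non-empty sets $S\subset\Z^d$ define the measure
\[
\nu(\cdot)=\int_0^\infty\PP\big\{\{t:Z(t)>x\}\in\cdot\big\}\,dx,
\]
and let $\nu_\infty$ be its restriction to infinite sets. Denote by $\Pi_\lambda$ a Poisson process with intensity $\lambda\nu$ and by $\Pi_\lambda^\infty$ the process of its infinite members. Let $\Sigma$ be the countable family of finite sets with least element $0$, and put
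\[
w_\sigma=\PP\{K=\sigma\},\qquad\sigma\in\Sigma.
\]
The next lemma restates known properties of max-stable rf's in terms of $\nu$.

\begin{lem}\label{L1}
i) The measure $\nu$ is shift-invariant, and its restriction to $\{0\in S\}$ is the law of $K$. The set $\{t:X(t)>u\}$ has the law of the union of the members of $\Pi_\lambda$.\\
ii) We have $\nu_\infty(0\in S,\,S\cap\Pa=\emptyset)=0$, $\nu_\infty(S\cap A_n\ne\emptyset)=o(n^d)$ and
\[
\theta_X=\nu(0\in S,\,S\cap\Pa=\emptyset)=\sum_{\sigma\in\Sigma}w_\sigma .
\]
\end{lem}

\subsection{Marks and Poisson entropy}
Taking the union erases the information on which member covers which site. At low intensity, any bounded amount of this information per exceedance can be restored at negligible cost.

\begin{lem}\label{L2}
Let $\Pi$ be either $\Pi_\lambda$ or $\Pi^\infty_\lambda$, and let $\xi$ be the indicator of the union of its members. Let $\varphi$ be a measurable map from $\{S:0\in S\}$ to a finite set $J$, and put
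\[
M^\varphi(t)=\big(\#\{S\in\Pi:\ t\in S,\ \varphi(S-t)=j\}\big)_{j\in J},
\]
counting with multiplicity. Then $h(M^\varphi)=h(\xi)+o(\lambda)$ as $\lambda\to0$.
\end{lem}

Write $M_r^\lambda$ for the rf obtained from $\Pi^\infty_\lambda$ with $\varphi(S)=S\cap\Lambda_r$. Then $M_r^\lambda$ is a function of $M_{r+1}^\lambda$, and together these rf's determine $\Pi_\lambda^\infty$. Hence the increasing limit
\[
\hh_X=\lim_{r\to\infty}h(M_r^1)\in[0,\infty]
\]
is the Kolmogorov--Sinai entropy of the shift acting on $\Pi_1^\infty$. In the terminology of \cite{JMRR} it is the Poisson entropy of $\nu_\infty$. It vanishes if $K$ is almost surely finite.

\section{Classical \& entropy indices}
We begin with Question 1.

\begin{theo}\label{T1}
Let $X(t)$, $t\in\Z^d$, be a stationary max-stable rf with unit Fr\'echet marginals. For every $u>0$
\begin{equation}\label{low}
h_X(u)\ \ge\ e^{-(1-\theta_X)/u}\,\eta(e^{-\theta_X/u})\ \ge\ \theta_X\,\eta(p_u).
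\end{equation}
Moreover $\widehat\theta_X$ exists and
\[
\theta_X=\widehat\theta_X=\inf_{u>0}\frac{h_X(u)}{\eta(p_u)}.
\]
\end{theo}

The first inequality in \eqref{low} is sharp for every $u$ and every value of $\theta_X$, see Section 5.3. Our main result answers Question 2.

\begin{theo}\label{T2}
For every $X$ as in Theorem \ref{T1},
\begin{equation}\label{second}
\lim_{u\to\infty}\big(uh_X(u)-\theta_X\ln u\big)=\kappa_X:=\sum_{\sigma\in\Sigma}w_\sigma(1-\ln w_\sigma)+\hh_X\in[0,\infty].
\end{equation}
If $\kappa_X=0$, then $h_X(u)=0$ for all $u>0$.
\end{theo}

\begin{remark}
i) By \cite[Section 4]{H} the anti-clustering condition holds if and only if $K$ is almost surely finite. In that case $\theta_X>0$ and
\begin{equation}\label{diss}
\kappa_X=\theta_X\big(1-\ln\theta_X+H(K^*)\big),
\end{equation}
where the typical cluster $K^*$ has the law of $K$ given $K\cap\Pa=\emptyset$. Thus clusters occur at rate $\theta_X/u$, and each costs $1+\ln(u/\theta_X)$ for its position and $H(K^*)$ for its shape.\\
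ii) If $\theta_X=0$, then $uh_X(u)\to\hh_X$. In particular, $h_X(u)$ cannot be $o(1/u)$ unless it vanishes identically.
\end{remark}

Next we express $\hh_X$ through the tail rf. For non-empty $Q\subset\Pa$ let $g(Q)$ be the conditional probability under $\nu_\infty$ of $\{0\in S\}$ given $S\cap\Pa=Q$. It is well defined as a Radon--Nikodym derivative, because the image of $\nu_\infty$ is $\sigma$-finite on the non-empty subsets of $\Pa$. Put $g(\emptyset)=0$, in agreement with Lemma \ref{L1}, and define the Parry-type quantity
\[
\hh_X^{\prec}=\int\eta(g(S\cap\Pa))\,\nu_\infty(dS)=\EE\Big\{\frac{\eta(g(K\cap\Pa))}{g(K\cap\Pa)};\ |K|=\infty\Big\}.
\]
Let $D=\min\{\|t\|:t\in K\cap\Pa\}$, which is almost surely finite on $\{|K|=\infty\}$.

\begin{theo}\label{T3}
For every $X$ as in Theorem \ref{T1} we have $\hh_X\ge\hh_X^\prec$. Equality holds if
\begin{equation}\label{logm}
\EE\{\ln D;\ |K|=\infty\}<\infty.
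\end{equation}
\end{theo}

\begin{remark}
For $d=1$, \eqref{logm} is the logarithmic condition on return times of \cite{AP}. It implies quasi-finiteness, so in that dimension Theorem \ref{T3} is essentially contained in \cite{JMRR}. Parry and Poisson entropies can differ by \cite{JR}. Section 5.4 gives a short example with $\hh_X>\hh_X^\prec=0$ and $\PP\{D>r\}=O(1/\ln r)$, so that \eqref{logm} only just fails.
\end{remark}

\section{Fields that are not max-stable}
For a stationary regularly varying rf with tail rf $Y$, the probability $\PP\{\sup_{t\prec0}Y(t)\le1\}$ is called the candidate extremal index, see \cite{BS,BP}. For $\beta$-mixing sequences the entropy ratio lies asymptotically between the classical and the candidate index.

\begin{theo}\label{T4}
Let $X(t)$, $t\in\Z^d$, be stationary with unit Fr\'echet marginals.\\
i) If the finite dimensional distributions of $X/u$ given $X(0)>u$ converge to those of a rf $Y$, then
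\[
\limsup_{u\to\infty}h_X(u)/\eta(p_u)\le\PP\Big\{\sup_{t\prec0}Y(t)\le1\Big\}.
\]
ii) If $d=1$, $X$ is $\beta$-mixing (at any rate) and its classical extremal index $\theta_X$ exists, then
\[
\liminf_{u\to\infty}h_X(u)/\eta(p_u)\ge\theta_X.
\]
\end{theo}

For symmetric stable rf's no mixing is needed, and the Gaussian case is exceptional.

\begin{theo}\label{T5}
i) If $X(t)$, $t\in\Z^d$, is a non-zero stationary symmetric $\alpha$-stable rf with $0<\alpha<2$, then $\widehat\theta_{|X|}$ exists and equals the extremal index $\theta_{|X|}$.\\
ii) If $X(t)$, $t\in\Z^d$, is a stationary centered Gaussian rf with unit variance, then $\widehat\theta_X$ exists and equals the total mass of the absolutely continuous part of its spectral measure.
\end{theo}

\begin{remark}
There are symmetric singular probability measures on the circle whose Fourier coefficients decay polynomially \cite{WW}. Mix one of them with normalised Lebesgue measure, using weights $1-a$ and $a$. The resulting Gaussian sequence satisfies Berman's condition \cite{Berman}, so its extremal index is $1$, while its entropy index is $a$. After a change of marginals, this shows that the mixing assumption in Theorem \ref{T4} ii) cannot be omitted.
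\end{remark}

\section{Examples}
We first revisit two models from \cite[Section 5]{H}. We then show that \eqref{low} is sharp and that \eqref{logm} cannot be omitted.

\subsection{Brown--Resnick model}
Let $Z(t)=e^{W(t)-\gamma(t)/2}$, where $W$ is a centered Gaussian rf with stationary increments, $W(0)=0$ and variance function $\gamma$. With $\bar\Phi$ the standard normal tail,
\[
\chi(t):=\PP\{t\in K\}=2\bar\Phi\big(\sqrt{\gamma(t)}/2\big)\le e^{-\gamma(t)/8}.
\]
Suppose that $\gamma(t)\ge c\ln\|t\|$ for some $c>8d$ and all large $\|t\|$. Then $\chi$ is summable, so $K$ is finite and \eqref{diss} applies. The constant is finite, since
\[
H(K^*)\le\sum_t\eta\big(\min(1/2,\chi(t)/\theta_X)\big)<\infty .
\]
This covers fractional Brownian motion, for which Theorem \ref{T1} represents the discrete Pickands constants as limits of entropy ratios.

\subsection{Moving maxima}
Let $X(t)=\max_sc_{t-s}V_s$ with $V_s$ independent unit Fr\'echet rv's, $c_s\ge0$ and $\sum c_s=1$. Let $c_{(1)}\ge c_{(2)}\ge\dots$ be the decreasing rearrangement of $c$. The members of $\Pi_\lambda$ are translates of the level sets of $c$, and the level set with $k$ elements has weight $w_k=c_{(k)}-c_{(k+1)}$. Hence
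\[
\theta_X=c_{(1)},\qquad \kappa_X=\sum_{k\ge1}w_k(1-\ln w_k).
\]
For the max-autoregressive sequence, $c_s=(1-\rho)\rho^s$, $s\ge0$, this gives
\[
uh_X(u)=(1-\rho)\big(\ln u+1-2\ln(1-\rho)\big)-\rho\ln\rho+o(1).
\]

\subsection{Fields with given extremal index and entropy rate}
Fix $u>0$, $\theta\in[0,1]$ and $\delta\in(0,1]$. Let $X_\delta$ have the spectral rf $Z(t)=B_t/\delta$, where the $B_t$ are independent Bernoulli rv's with mean $\delta$. With $V$ as above and independent of $X_\delta$, put
\[
X(t)=\max(\theta V_t,(1-\theta)X_\delta(t)).
\]
Since $Z$ is bounded, \eqref{three} gives $\theta_X=\theta$. The number $N$ of points $\Gamma_i$ of $X_\delta$ below $(1-\theta)/(\delta u)$ is Poisson with that mean. Given $N$, the $\xi_u(t)$ are independent, and each vanishes with probability $e^{-\theta/u}(1-\delta)^N$. As $H(N)<\infty$,
\[
h_X(u)=\EE\,\eta\big(e^{-\theta/u}(1-\delta)^N\big).
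\]
This is continuous in $\delta$. For $\delta=1$ it equals the middle term of \eqref{low}, and as $\delta\to0$ it tends to $\eta(p_u)$. The trivial upper bound $\eta(p_u)$ is attained only when the $\xi_u(t)$ are independent, which forces $\theta_X=1$. Consequently, for $\theta_X=\theta<1$ the possible values of $h_X(u)$ form exactly the interval
\[
\big[\,e^{-(1-\theta)/u}\eta(e^{-\theta/u}),\ \eta(p_u)\,\big).
\]

\subsection{Fields with $\theta_X=0$}
Every shift-invariant $\nu$ with $\nu(0\in S)=1$ belongs to a stationary max-stable rf. Indeed, take $X(t)=\max_i\rho_i\II(t\in S_i)$, where $(\rho_i,S_i)$ is a Poisson process with intensity $\rho^{-2}d\rho\,\nu(dS)$. Below $d=1$, $x_0=0$ and $x_n-x_{n-1}=G_n$ for $n\in\Z$.

First let the $G_n$ be independent copies of a positive integer-valued rv $G$. Put $S^0=\{x_n:n\in\Z\}$ and $\nu=\EE\sum_{j=0}^{G_1-1}\delta_{S^0-j}$. This measure is shift-invariant because $S^0-G_1$ has the law of $S^0$. Here $\theta_X=0$ and
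\[
\hh_X^\prec=\sum_{k\ge1}\PP\{G\ge k\}\,\eta(\PP\{G=k\mid G\ge k\})=H(G).
\]
So $uh_X(u)\to H(G)$ if $\EE\ln G<\infty$ or $H(G)=\infty$, and every limit in $[0,\infty]$ occurs.

Next let $b_n$, $n\in\Z$, be independent fair bits, and let $\omega$ be an independent Haar distributed $2$-adic integer. Write $\ell_n$ for the largest power of $2$ that divides $n+\omega$, and put
\[
G_n=5\Big(2^{\ell_n}+\sum_{i=0}^{\ell_n-1}2^ib_{n+i}\Big),\quad S^0=\bigcup_n\{x_n,\,x_n+1+b_n\},\quad \nu=\frac12\,\EE\sum_{j=0}^{G_1-1}\delta_{S^0-j}.
\]
The sequence $(G_n,b_n)$ is stationary. Hence $\nu$ is shift-invariant, $\nu(0\in S)=1$ and $\theta_X=0$. For $r\ge2$,
\[
\PP\{D>r\}\le\PP\{G_0>r\}\le\PP\{10\cdot2^{\ell_0}>r\}=O(1/\ln r).
\]

Since $G_n\ge10$, the part of $S$ to the left of the origin reveals the points $x_m$ lying there, and so their gaps $G_m$. Each $G_m$ determines $\ell_m$ and $b_m,\dots,b_{m+\ell_m-1}$. It also determines $\ell_{m+i}$ for $0<i<\ell_m$, this being the largest power of $2$ that divides $i$. Almost surely $\omega\notin\Z$, and then for all $n$ and $k\ge0$ there is $m\le n$ with $m+\ell_m>n+k$. Thus $S\cap\Pa$ determines $S$, and $\hh_X^\prec=0$.

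Now reverse time. The term $j=2$ in $\nu$ is half the law of $S^0-2$. This set contains $0$ if and only if $b_0=1$, while its positive part is a function of $\omega,b_1,b_2,\dots$. Hence the restrictions of $\nu$ to $\{0\in S\}$ and $\{0\notin S\}$ have images under $S\mapsto S\cap(0,\infty)$ that are not mutually singular. Therefore $\hh^\prec_{X'}>0$ for $X'(t)=X(-t)$. Since $h_{X'}=h_X$, Theorems \ref{T2} and \ref{T3} give $\hh_X=\hh_{X'}>0=\hh^\prec_X$.

\section{Proofs}
The labels (E1)--(E5) refer to Lemma \ref{LA} in the Appendix.

\pf{Lemma \ref{L1}} For finite $A$,
\[
\nu(S\cap A\ne\emptyset)=\EE\max_AZ=-\ln\PP\{\max_AX\le1\}.
\]
By inclusion--exclusion these numbers determine $\nu$, so $\nu$ is shift-invariant. The substitution $x=Z(0)/y$ gives
\[
\nu(\cdot\cap\{0\in S\})=\EE\Big\{Z(0)\int_1^\infty\II\big(\{t:yZ(t)/Z(0)>1\}\in\cdot\big)y^{-2}dy\Big\}=\PP\{K\in\cdot\}.
\]
The non-empty sets among $\{t:Z_i(t)>u\Gamma_i\}$, $i\ge1$, form a Poisson process with intensity $\nu/u$. Their union is $\{t:X(t)>u\}$, which proves i).

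Let $\mu$ be $\nu$ or $\nu_\infty$. Splitting according to the least point of $S\cap A_n$,
\[
\mu(S\cap A_n\ne\emptyset)=\sum_{t\in A_n}\mu\big(0\in S,\ S\cap(A_n-t)\cap\Pa=\emptyset\big).
\]
For fixed $r$, all but $o(n^d)$ of the sets $A_n-t$ contain $\Lambda_r$. Therefore
\[
n^{-d}\mu(S\cap A_n\ne\emptyset)\to\mu(0\in S,\,S\cap\Pa=\emptyset)=\mu(\min S=0).
\]
For $\mu=\nu$ the limit is $\theta_X$. By shift-invariance,
\[
\int_{\{\min S=0\}}|S|\,\nu(dS)=\sum_t\nu(0\in S,\ \min S=-t)\le1.
\]
Hence $\nu_\infty(\min S=0)=0$, and ii) follows. \QED

\pf{Lemma \ref{L2}} Let $\lambda\mu$ be the intensity of $\Pi$ and $m=\mu(0\in S)$. We may assume $m>0$. Since $\xi$ is a function of $M=M^\varphi$, (E2) gives
\[
0\le h(M)-h(\xi)\le H(M(0)\mid\xi).
\]
The number $N$ of members containing $0$ is Poisson with mean $\lambda m$, and $\xi(0)=\II(N\ge1)$. For every $r$,
\[
H(M(0)\mid\xi)\le H(N\mid\xi(0))+\sum_{k\ge1}\PP\{N=k\}\,H(M(0)\mid\xi_{\Lambda_r},N=k).
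\]
By (E4) the first term equals $H(N)-\eta(e^{-\lambda m})=O(\lambda^2\ln(1/\lambda))$. The terms with $k\ge2$ add up to at most $\EE\{N;N\ge2\}\ln|J|=O(\lambda^2)$.

Given $N=1$, the member $K'$ containing $0$ has law $\mu(\cdot\mid0\in S)$. The other members are independent of it, and the probability that one of them meets $\Lambda_r$ is at most $\lambda|\Lambda_r|$. Entropy is continuous on laws on a fixed finite set, so
\[
\limsup_{\lambda\to0}\lambda^{-1}H(M(0)\mid\xi)\le m\,H(\varphi(K')\mid K'\cap\Lambda_r).
\]
By martingale convergence the right side tends to $0$ as $r\to\infty$. \QED

\pf{Theorem \ref{T1}} Write $\theta=\theta_X$ and $\xi=\xi_u$. Split $\Pi_\lambda$ into the process $\Pi'$ of members that meet $\Pa$ and the process $\Pi''$ of the others. These are independent, and $\xi_\Pa$ is a function of $\Pi'$. By Lemma \ref{L1}, the numbers of their members that contain $0$ are Poisson with means $(1-\theta)\lambda$ and $\theta\lambda$. Hence (E1) gives
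\[
h_X(u)=H(\xi(0)\mid\xi_\Pa)\ge H(\xi(0)\mid\Pi')=e^{-(1-\theta)\lambda}\eta(e^{-\theta\lambda}).
\]
The function $\psi(x)=e^x\eta(e^{-x})$ vanishes at $0$. It is concave, because
\[
\psi'(x)=-e^x\ln(1-e^{-x})=\sum_{k\ge1}e^{-(k-1)x}/k
\]
decreases. Thus $e^{-\lambda}\psi(\theta\lambda)\ge\theta e^{-\lambda}\psi(\lambda)$, which is the second inequality in \eqref{low}.

For the upper bound let $q_u=\PP\{\max_{A_n}X>u\}$. Conditioning on this event gives $H(\xi_{A_n})\le\eta(q_u)+q_un^d\ln2$. As $p_u\le q_u\le n^dp_u$, we have $\eta(q_u)/\eta(p_u)\sim q_u/p_u$. Hence by (E1), for every $n$,
\begin{equation}\label{block}
\limsup_{u\to\infty}\frac{h_X(u)}{\eta(p_u)}\le\limsup_{u\to\infty}\frac{\PP\{\max_{A_n}X>u\}}{n^dp_u}.
\end{equation}
This bound uses only stationarity. For max-stable $X$ its right side is $n^{-d}\EE\max_{A_n}Z$, which tends to $\theta$. \QED

\pf{Theorem \ref{T2}} Let $\xi^f$ and $\xi^\infty$ be the indicators of the unions of the finite and of the infinite members of $\Pi_\lambda$.

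\emph{Upper bound.} By (E2) and (E3), $h_X(u)\le h(\xi^f)+h(\xi^\infty)$. The multiplicities of the sets $t+\sigma$ in $\Pi_\lambda$, for $t\in\Z^d$ and $\sigma\in\Sigma$, are independent Poisson rv's with means $\lambda w_\sigma$. They determine $\xi^f$. So (E2) and (E4) give
\begin{equation}\label{fin}
h(\xi^f)\le\lambda\theta_X\ln u+\lambda\sum_\sigma w_\sigma(1-\ln w_\sigma)+\lambda^2/2,
\end{equation}
which holds trivially if the sum diverges.

Now let $\lambda\le1$ and $k=\lfloor1/\lambda\rfloor$. Colour the members of $\Pi^\infty_1$ independently, using each of the colours $1,\dots,k$ with probability $\lambda$ and the colour $0$ otherwise. Let $\zeta=(\xi^1,\dots,\xi^k)$, where $\xi^j$ is the indicator of the union of the members of colour $j$. The $\xi^j$ are independent copies of $\xi^\infty$, and $\zeta$ is jointly stationary with $\Pi_1^\infty$. By (E3) and (E2),
\[
kh(\xi^\infty)=h(\zeta)\le h(M_r^1)+n^{-d}H(\zeta_{A_n}\mid M_r^1).
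\]
As $r\to\infty$ the conditional entropy tends to $H(\zeta_{A_n}\mid\Pi_1^\infty)$. Given $\Pi_1^\infty$, the vector $\zeta_{A_n}$ is determined by the colours of the members that meet $A_n$. Hence by Lemma \ref{L1}
\[
H(\zeta_{A_n}\mid\Pi_1^\infty)\le\nu_\infty(S\cap A_n\ne\emptyset)\ln(k+1)=o(n^d).
\]
Letting $n\to\infty$ yields
\begin{equation}\label{inf}
\lfloor1/\lambda\rfloor\,h(\xi^\infty)\le\hh_X .
\end{equation}
Together with \eqref{fin}, this shows that the upper limit in \eqref{second} is at most $\kappa_X$.

\emph{Lower bound.} The rf $M_r^1$ has the law of an independent sum of $k$ copies of $M_r^\lambda$ and one copy of $M_r^{1-k\lambda}$. Hence
\[
h(M_r^1)\le kh(M_r^\lambda)+H(M_r^{1-k\lambda}(0)).
\]
The last term is the entropy of a fixed number of Poisson rv's with means below $\lambda$, so it tends to $0$ with $\lambda$. Therefore
\begin{equation}\label{sub}
\liminf_{\lambda\to0}\lambda^{-1}h(M_r^\lambda)\ge h(M_r^1).
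\end{equation}

Fix $r$ and a finite family $\Sigma_0\subset\Sigma$, and let $w_*=\sum_{\sigma\in\Sigma\setminus\Sigma_0}w_\sigma$. For $S\ni0$ define
\[
\varphi(S)=\begin{cases}(\infty,S\cap\Lambda_r),&S\text{ infinite},\\ S,&S\in\Sigma_0,\\ *,&S\in\Sigma\setminus\Sigma_0,\\ \circ,&\text{otherwise},\end{cases}
\]
and construct $M^\varphi$ from $\Pi_\lambda$. Its coordinates with labels of the first kind form $M_r^\lambda$. Its coordinates at $t$ with labels $j\in\Sigma_0\cup\{*\}$ count finite members whose least element is $t$. These are Poisson rv's with means $\lambda w_j$, independent over all $t$ and $j$, and independent of $M_r^\lambda$. By (E2)--(E4),
\begin{align*}
h(M^\varphi)&\ge\sum_{j\in\Sigma_0\cup\{*\}}\lambda w_j(1-\ln(\lambda w_j))+h(M_r^\lambda)\\
&\ge\lambda\theta_X\ln u+\lambda\sum_{\sigma\in\Sigma_0}w_\sigma(1-\ln w_\sigma)+h(M_r^\lambda).
\end{align*}
The label $*$ ensures that the coefficient of $\lambda\ln u$ is exactly $\theta_X$. By Lemma \ref{L2}, $h(M^\varphi)=h_X(u)+o(\lambda)$. In view of \eqref{sub}, the lower limit in \eqref{second} is at least
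\[
\sum_{\sigma\in\Sigma_0}w_\sigma(1-\ln w_\sigma)+h(M_r^1).
\]
Letting $\Sigma_0\uparrow\Sigma$ and $r\to\infty$ proves \eqref{second}.

If $\kappa_X=0$, then $\nu=\nu_\infty$ and $\hh_X=0$. So $h_X(u)=0$ for $u\ge1$ by \eqref{inf}. This extends to all $u>0$, since $\xi_u$ has the law of the maximum of $j$ independent copies of $\xi_{ju}$. \QED

\pf{Theorem \ref{T3}} Write $\xi=\xi^\infty$ and $\Pa_r=\Pa\cap\Lambda_r$, and abbreviate $g(S\cap\Pa)$ to $g$. Lemma \ref{L2} for $\Pi_\lambda^\infty$, combined with \eqref{inf} and \eqref{sub}, gives
\begin{equation}\label{hlim}
\hh_X=\lim_{\lambda\to0}h(\xi)/\lambda .
\end{equation}

Let $Q_i=S_i\cap\Pa$ be the non-empty traces on $\Pa$ of the members of $\Pi^\infty_\lambda$. They determine $\xi_\Pa$. By the marking theorem, given the traces the events $\{0\in S_i\}$ are independent with probabilities $g(Q_i)$. By Lemma \ref{L1}, members with empty trace do not contain $0$. Hence by (E1)
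\[
h(\xi)\ge\EE\,\eta(L'L''),
\]
where $L'$ is the product of the $1-g(Q_i)$ over the traces that meet $\Pa_r$, and $L''$ is the product over the others. These two rv's are independent, and $\EE L''\ge\EE\{L'L''\}=\PP\{\xi(0)=0\}\ge e^{-\lambda}$. Concavity gives $\eta(L'L'')\ge L''\eta(L')$. Keeping only the event that exactly one trace meets $\Pa_r$, we obtain
\[
h(\xi)\ge e^{-\lambda}\,\lambda e^{-\lambda|\Lambda_r|}\int_{\{S\cap\Pa_r\ne\emptyset\}}\eta(g)\,d\nu_\infty .
\]
Divide by $\lambda$, let $\lambda\to0$ and then $r\to\infty$. This proves $\hh_X\ge\hh_X^\prec$.

Assume now \eqref{logm}. Take $r=\lfloor\lambda^{-1/(3d)}\rfloor$ and put $\varepsilon_r=\PP\{D>r,|K|=\infty\}$. Then $\varepsilon_r\ln r\to0$. On $\{S\cap\Pa_r\ne\emptyset\}$ let $g_r$ be the conditional probability under $\nu_\infty$ of $\{0\in S\}$ given $S\cap\Pa_r$.

The number $N$ of members of $\Pi_\lambda^\infty$ that meet $\Pa_r\cup\{0\}$ is Poisson with some mean $c\le\lambda|\Lambda_r|=O(\lambda^{2/3})$. Thus $\PP\{N\ge2\}=O(\lambda^{4/3})$. Conditioning on $\II(N\ge2)$ gives
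\[
h(\xi)\le H(\xi(0)\mid\xi_{\Pa_r})\le\PP\{N\le1\}\,H(\xi(0)\mid\xi_{\Pa_r},N\le1)+o(\lambda).
\]
We have $\PP\{N=0\}=e^{-c}$. The probability that $N=1$ and the member has a given trace on $\Pa_r\cup\{0\}$ is $\lambda e^{-c}$ times the $\nu_\infty$-measure of that trace. So, with $x=\lambda\varepsilon_r$, the first term on the right equals
\[
e^{-c}\Big[(1+x)\ln(1+x)-x\ln x+\lambda\int_{\{S\cap\Pa_r\ne\emptyset\}}\eta(g_r)\,d\nu_\infty\Big].
\]
Since $\ln(1/\lambda)\sim3d\ln r$, the terms in $x$ are $o(\lambda)$. By \eqref{hlim} it remains to show that the integral tends to $\hh_X^\prec$ as $r\to\infty$.

For $t\in\Pa$ let $F_t$ be the set of those $S$ for which $t$ is the $\prec$-least among the points of $S\cap\Pa$ nearest to $0$. The sets $F_t$, $t\in\Pa_r$, are determined by $S\cap\Pa_r$ and partition the domain of integration. Also $a_t:=\nu_\infty(F_t)\le\nu(t\in S)=1$. By martingale convergence on $F_t$,
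\[
\int_{F_t}\eta(g_r)\,d\nu_\infty\to\int_{F_t}\eta(g)\,d\nu_\infty .
\]
Put $q_t=\nu_\infty(F_t\cap\{0\in S\})$. For $r\ge\|t\|$ and $a_t>0$, concavity and the inequality $q\ln(y/q)\le y$ give
\[
\int_{F_t}\eta(g_r)\,d\nu_\infty\le a_t\eta(q_t/a_t)\le\eta(q_t)\le q_t(1-\ln q_t)\le q_t\big(1+(d+1)\ln\|t\|\big)+\|t\|^{-d-1}.
\]
The right side is summable over $t\in\Pa$ by \eqref{logm}. Dominated convergence completes the proof. \QED

\pf{Theorem \ref{T4}} i) Split according to the first exceedance in $A_n$. The portmanteau theorem bounds the right side of \eqref{block} by
\[
n^{-d}\sum_{t\in A_n}\PP\{Y(s)\le1\text{ for all }s\in(A_n-t)\cap\Pa\}.
\]
As in the proof of Lemma \ref{L1}, this tends to $\PP\{\sup_{\Pa}Y\le1\}$.

ii) Fix $\tau>0$ and put $n=\lfloor\tau/p_u\rfloor$ and $\ell=\lfloor\sqrt n\rfloor$. For $j\in\Z$ let $T_j$ be the least $i\in\{1,\dots,n\}$ with $X(j(n+\ell)+i)>u$, and let $T_j=0$ if there is none. The sequence $(T_j)$ is stationary, and $m$ consecutive terms are a function of $m(n+\ell)$ consecutive values of $\xi_u$. Hence
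\[
(n+\ell)h_X(u)\ge H(T_0\mid T_{-1},T_{-2},\dots).
\]
Berbee's coupling lemma \cite{Berbee} provides a copy $T^*$ of $T_0$ that is independent of $(T_j)_{j<0}$ and satisfies $\PP\{T^*\ne T_0\}\le\beta(\ell)$, the mixing coefficient at lag $\ell$. By Fano's inequality,
\[
H(T_0\mid T_{-1},T_{-2},\dots)\ge H(T^*)-H(T^*\mid T_0)\ge H(T_0)-\ln2-\beta(\ell)\ln(n+1).
\]
Each non-zero value of $T_0$ has probability at most $p_u$, so $H(T_0)\ge\PP\{T_0\ne0\}\ln(1/p_u)$. By the definition of $\theta_X$ we have $\PP\{T_0\ne0\}\to1-e^{-\theta_X\tau}$. Consequently
\[
\liminf_{u\to\infty}h_X(u)/\eta(p_u)\ge(1-e^{-\theta_X\tau})/\tau,
\]
and we let $\tau\to0$. \QED

\pf{Theorem \ref{T5}} i) Here $p_u$ and $\xi=\xi_u$ refer to $|X|$. We use the following facts from \cite[Sections 3 and 4]{RS}, see \cite{Sam} for $d=1$. In law,
\[
X(t)=X^C(t)+\sum_{s\in\Z^d}U_s(t-s),\qquad U_s(t)=\int f(v,t)\,M_s(dv).
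\]
Here the $M_s$ are independent symmetric $\alpha$-stable random measures with a common control measure $m$, and $X^C$ is an independent stationary stable rf generated by a conservative action. If $X(0)$ has scale parameter $1$, which we may assume, then
\[
\theta_{|X|}=\lim_{n\to\infty}\lim_{u\to\infty}\frac{\PP\{\max_{A_n}|X|>u\}}{n^dp_u}=\int\sup_t|f(v,t)|^\alpha\,m(dv).
\]
The first equality and \eqref{block} give the upper bound.

For the lower bound we may assume $\theta_{|X|}>0$. Fix $\varepsilon>0$ and a large $r$, and let $B=\{\max_{\Lambda_r}|U_0|>(1+\varepsilon)u\}$. By the tail asymptotics of stable vectors,
\[
\PP\{B\}/p_u\to(1+\varepsilon)^{-\alpha}\int\max_{t\in\Lambda_r}|f(v,t)|^\alpha\,m(dv).
\]
The event $B'=\{\xi_{\Lambda_r}\ne0\}$ has probability at most $|\Lambda_r|p_u$. Since $X-U_0$ is independent of $U_0$, we have $\PP\{B'\mid B\}\to1$. Mutual information is an average of relative entropies, and we keep only the term for $B$. With (E5) for $n=1$ this gives
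\[
h(\xi)\ge I(\II(B');\II(B))\ge\PP\{B\}\Big(\PP\{B'\mid B\}\ln\frac1{|\Lambda_r|p_u}-\ln2\Big).
\]
Divide by $\eta(p_u)$ and let $u\to\infty$. Then let $\varepsilon\to0$ and $r\to\infty$.

ii) Let $a$ be the absolutely continuous mass. By the spectral representation we may write
\[
X(t)=X^{s}(t)+\sum_{v\in\Z^d}c(t-v)U_v,\qquad\sum_vc(v)^2=a .
\]
Here the $U_v$ are independent $N(0,1)$ rv's, and $X^s$ is an independent stationary Gaussian rf with singular spectral measure. Such an $X^s$ has Kolmogorov--Sinai entropy zero \cite{dlR,Hayes}. That is, $h(\pi(X^s(\cdot)))=0$ for every measurable $\pi$ on $\mathbb{R}$ with finitely many values. Apply (E2) with $n=1$ and let $\pi$ run through a refining sequence that generates the Borel sets. Together with Lemma \ref{LB}, this gives
\[
h_X(u)\le H(\xi_u(0)\mid X^s(0))\le(a+o(1))\eta(p_u).
\]

For the lower bound assume $a>0$. Then no two distinct sites have correlation $1$. So each of the $n^d$ configurations on $A_n$ with a single exceedance has probability $(1+o(1))p_u$, and
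\[
H((\xi_u)_{A_n})\ge(n^d-o(1))\eta(p_u).
\]
The rv $\sum_{v\in A_n}c(t-v)U_v$ has variance $a_t=\sum_{v\in A_n}c(t-v)^2$ and is independent of the remaining part of $X(t)$. By Lemma \ref{LB},
\[
H(\xi_u(t)\mid U_{A_n})\le(1-a_t+o(1))\eta(p_u).
\]
Hence (E5) yields
\[
n^dh_X(u)\ge H((\xi_u)_{A_n})-\sum_{t\in A_n}H(\xi_u(t)\mid U_{A_n})\ge\Big(\sum_{t\in A_n}a_t-o(1)\Big)\eta(p_u).
\]
Finally, $n^{-d}\sum_{t\in A_n}a_t\to a$ as $n\to\infty$. \QED

\section{Appendix}
The first lemma collects standard facts. We write $I(\cdot\,;\cdot)$ for mutual information.

\begin{lem}\label{LA}
Let $\zeta,\zeta'$ be jointly stationary rf's on $\Z^d$ with countably many values and finite entropy at each site.\\
(E1) $h(\zeta)=\inf_nn^{-d}H(\zeta_{A_n})=H(\zeta(0)\mid\zeta_\Pa)$.\\
(E2) $h(\zeta)\le h(\zeta')+n^{-d}H(\zeta_{A_n}\mid\zeta')$ for all $n$. In particular, $h(\zeta)\le h(\zeta')$ if $\zeta$ is a function of $\zeta'$.\\
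(E3) $h((\zeta,\zeta'))\le h(\zeta)+h(\zeta')$, with equality if $\zeta$ and $\zeta'$ are independent.\\
(E4) If $N$ is Poisson with mean $x$, then $0\le H(N)-x(1-\ln x)\le x^2/2$.\\
(E5) If $\zeta$ is jointly stationary with a family $(U_t)_{t\in\Z^d}$ of independent random elements, then $h(\zeta)\ge n^{-d}I(\zeta_A;U_{A_n})$ for all $n$ and all finite $A$.
\end{lem}

\pf{Lemma \ref{LA}} For (E1) see \cite{Conze}, and (E3) is immediate. For (E2), tile $A_{mn}$ by $m^d$ translates $j+A_n$. Then
\[
H(\zeta_{A_{mn}})\le H(\zeta'_{A_{mn}+\Lambda_r})+m^dH(\zeta_{A_n}\mid\zeta'_{A_n+\Lambda_r}).
\]
Divide by $(mn)^d$, let $m\to\infty$ and then $r\to\infty$. For (E4), note that $H(N)=x(1-\ln x)+\EE\ln N!$ and $0\le\ln N!\le N(N-1)/2$. For (E5), the union $A'$ of the sets $j+A$ lies in a cube of side $mn+O(1)$. The blocks $U_{j+A_n}$ are independent, so the chain rule gives
\[
H(\zeta_{A'})\ge I(\zeta_{A'};U_{A_{mn}})\ge\sum_jI(\zeta_{A'};U_{j+A_n})\ge m^dI(\zeta_A;U_{A_n}).
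\]
Again divide by $(mn)^d$ and let $m\to\infty$. \QED

\begin{lem}\label{LB}
Let $U,V$ be independent centered Gaussian rv's with variances $1-b$ and $b$, where $b\in[0,1]$, and let $p=\bar\Phi(u)$. Then as $u\to\infty$
\[
H(\II(U+V>u)\mid U)\le(b+o(1))\eta(p).
\]
\end{lem}

\pf{Lemma \ref{LB}} The case $b=0$ is trivial. Otherwise put $W=U+V$, $x=(u-U)/\sqrt b$ and $q=\bar\Phi(x)=\PP\{W>u\mid U\}$. The conditional entropy equals
\[
\EE\,\eta(q)\le\EE\{q(1-\ln q)\}=p\,\EE\{1-\ln q\mid W>u\}.
\]
Integrating the normal density over $[|x|,|x|+1]$ shows that $-\ln q\le(|x|+1)^2/2+1$. Further,
\[
u-U=bu-(1-b)(W-u)+(V-bW).
\]
Here $V-bW$ is independent of $W$, and $\EE\{(W-u)^2\mid W>u\}$ stays bounded. Hence $\EE\{x^2\mid W>u\}\sim bu^2$. The claim follows because $\eta(p)\sim pu^2/2$. \QED

\end{document}
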